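\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\calD}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\eul}{eul}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\begin{document}
\title{Bilinear Compressive Security with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear Compressive Security (BCS) encrypts a sparse message by applying a secret matrix $Q$ and convolving the result with a random filter. Flinth, Einsele, Kylberg, Orlicki and Wunder showed that the vectors $Qx_k$, each known up to its own phase, determine every $Q$ up to one phase exactly when the plaintexts $x_k$ do phase retrieval. From this they derived a lower bound on the number of plaintexts needed to retrieve the key. Their proofs use the theory of generalized phase retrieval and a quoted bound that rests on a non-embedding theorem for projective spaces.

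In this paper, we prove both results without these tools. The characterization takes a few lines of linear algebra. The quadratic term of the lower bound follows from an explicit pair of vectors, and the linear term from two textbook facts on vector bundles and one binomial coefficient. The argument also covers the dimensions $n=4,8,16,\dots$, where the quoted bound is one short of what is needed. We obtain the stated threshold for every $n\geq3$. For $n=2$ it is false, and we give the correct value.
\end{abstract}

\section{Introduction}

A compressed sensing matrix $Q\in\C^{m\times n}$ can double as a secret key \cite{rachlin}. Alice sends $Qx$ in place of a sparse message $x$, and Bob uses his copy of $Q$ to decode. Such a key does not survive reuse: an eavesdropper Eve who sees the encryptions of a basis of $\C^n$ can solve for $Q$.

\subsection{Bilinear compressive security}

The BCS scheme of Flinth, Orlicki, Einsele and Wunder \cite{conf} counters this by sending $h*Qx$, with a new random filter $h$ for each message. If the global phase of $h$ is uniformly random, the encryptions of a plaintext $x_k$ reveal $Qx_k$ at most up to a unit scalar. The security analysis consists of two theorems, announced in \cite{conf} and treated in full by Flinth, Einsele, Kylberg, Orlicki and Wunder \cite[Theorems 11 and 13]{source}. The first says that such data determine every key if and only if the $x_k$ \emph{do phase retrieval}. The second says that $1$-sparse plaintexts never retrieve the key, and that for $s\geq2$ one needs at least
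\begin{equation}\label{eq:threshold}
\max\Big(\tfrac{n(n-1)}{s(s-1)},\;4n-2-2\log_2(n-1)\Big)
\end{equation}
plaintexts that are $s$-sparse.

\subsection{Injectivity and phase retrieval}

The only earlier proof of the first theorem that we know of is in \cite[Section IV]{source}. It encodes the data in Hermitian forms and applies a criterion of Wang and Xu \cite{wangxu} for generalized phase retrieval. The criterion is checked row by row with a spanning theorem of Bandeira, Cahill, Mixon and Nelson \cite{bcmn}. The rows are then coupled by the complement property, with a separate argument for zero rows.

We instead apply the definition of phase retrieval to \emph{all linear combinations} of the rows. This gives $Q^*aa^*Q$ for every vector $a$, and linearity does the rest. The last step is the familiar fact that the map $A\mapsto Q^*AQ$ determines $Q$ up to a phase, which is the simplest case of the uniqueness of Kraus representations \cite{choi}.

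\subsection{The number of plaintexts}

For the linear term of \eqref{eq:threshold}, the paper \cite{source} refers to Heinosaari, Mazzarella and Wolf \cite{hmw}. They turn the measurements into a smooth embedding of $\CP^{n-1}$ and invoke Mayer's non-embedding theorem \cite{mayer}, which comes from index theory. The outcome is that phase retrieval with $M$ vectors requires
\[
M\geq 4n-2-2\alpha,
\]
where $\alpha$ is the number of ones in the binary expansion of $n-1$. There are refinements for some odd $n$; see also \cite{wangxu}. This implies the linear term of \eqref{eq:threshold} unless $n$ is a power of two, in which case $\alpha>\log_2(n-1)$. For $n=4$, for example, \eqref{eq:threshold} asks for eleven vectors rather than ten. That eleven are needed is a recent theorem of Huang and Kim \cite{huangkim}.

We give one direct argument for all $n\geq3$, and it borrows two ideas. Using the integrality of spinor bundles as an obstruction goes back to Atiyah and Hirzebruch \cite{ah}; see also \cite{mayer,feder}. Restricting to the hyperplane orthogonal to a measurement vector is the idea of \cite{huangkim}. What we add is that a \emph{second} such hyperplane forces an Euler class to vanish, so that no embedding is needed.

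\subsection{Contributions}

\begin{itemize}
\item We prove the characterization (Theorem~\ref{th:char}) in a few lines, directly from the definitions.
\item We prove the security theorem (Theorem~\ref{th:main}), including its linear term, without quoting any result on phase retrieval or on embeddings. The linear term is the only part that needs topology.
\item We settle the dimensions that the earlier argument does not reach. The threshold \eqref{eq:threshold} holds for $n=4,8,16,\dots$, and must be lowered from $6$ to $4$ for $n=2$.
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:security} states the results and derives the security theorem from two ingredients, which are proved in Sections~\ref{sec:char} and~\ref{sec:linear}.

\section{System model}\label{sec:model}

\subsection{Notation}

We write $\iota$ for the imaginary unit, $\Sone$ for the unit circle, $e_i$ for the standard basis vectors, and $\langle q,x\rangle=q^*x$. A vector is $s$-sparse if at most $s$ of its entries are nonzero. For a vector or matrix $u$, let $[u]=\{\theta u:\theta\in\Sone\}$. For vectors, we use the standard lifting
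\begin{equation}\label{eq:lift}
[u]=[v]\quad\Longleftrightarrow\quad uu^*=vv^*.
\end{equation}
The forward implication is clear. Conversely, the diagonal gives $|u_i|=|v_i|$, and the $i$th column gives $\overline{u_i}\,u=\overline{v_i}\,v$. Either $u=v=0$, or we can divide by some $\overline{u_i}\neq0$.

\subsection{Adversarial model}

The key is a matrix $Q\in\C^{m\times n}$ with $m\geq1$, and filters are drawn from a public distribution $\calD$ on $\C^m$. Eve knows plaintexts $x_1,\dots,x_M\in\C^n$. As in the infinite-sample model of \cite{source}, she is given the exact distribution of the ciphertexts
\[
y_k=h_k*Qx_k,\qquad k\in\{1,\dots,M\}.
\]
Here $*$ is circular convolution, and the $h_k\sim\calD$ are independent.

\section{Security analysis}\label{sec:security}

\subsection{Preliminaries}

The following notions are those of \cite{source}.

\begin{defi}[Key retrieval]
The vectors $x_1,\dots,x_M$ \emph{retrieve the key} if any two keys $Q,W$ that induce the same distribution of $(y_1,\dots,y_M)$ satisfy $[Q]=[W]$.
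\end{defi}

\begin{defi}[Phase retrieval]
The vectors $x_1,\dots,x_M$ \emph{do phase retrieval} if any $q,w\in\C^n$ with $|\langle q,x_k\rangle|=|\langle w,x_k\rangle|$ for all $k$ satisfy $[q]=[w]$.
\end{defi}

\subsection{Phase symmetric filters}

The distribution $\calD$ is \emph{phase symmetric} if it is invariant under multiplication by each $\theta\in\Sone$. As observed in \cite{conf}, Eve then learns no more than the value of the map
\begin{align*}
\Phi:\C^{m\times n}/\Sone&\to(\C^m/\Sone)^M,\\
[Q]&\mapsto([Qx_1],\dots,[Qx_M]).
\end{align*}

\begin{lem}\label{lem:phi}
If $\calD$ is phase symmetric and the $x_k$ retrieve the key, then $\Phi$ is injective.
\end{lem}

\begin{proof}
Suppose that $Qx_k=\theta_kWx_k$ with $\theta_k\in\Sone$ for all $k$. Then $h_k*Qx_k=(\theta_kh_k)*Wx_k$, and the $\theta_kh_k$ are again independent with distribution $\calD$. So $Q$ and $W$ induce the same distribution, and $[Q]=[W]$.
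\end{proof}

The first ingredient is the characterization, which we prove in Section~\ref{sec:char}.

\begin{theo}[{\cite[Theorem 11]{source}}]\label{th:char}
The vectors $x_1,\dots,x_M$ do phase retrieval if and only if $\Phi$ is injective.
\end{theo}

The second ingredient is proved in Section~\ref{sec:linear}.

\begin{prop}\label{prop:linear}
Let $n\geq3$, and let $\alpha$ be the number of ones in the binary expansion of $n-1$. If $x_1,\dots,x_M\in\C^n$ do phase retrieval, then
\[
M\geq4n-2-2\alpha,
\]
and the inequality is strict if $\alpha\geq2$.
\end{prop}

Together they give the security theorem.

\begin{theo}[{cf.\ \cite[Theorem 13]{source}}]\label{th:main}
Let $\calD$ be phase symmetric, let $s\leq n$, and let $x_1,\dots,x_M\in\C^n$ be $s$-sparse. These vectors do not retrieve the key if
\begin{enumerate}[(a)]
\item $s=1$ and $n\geq2$, or
\item $s\geq2$, $n\geq3$ and
\[
M<\max\Big(\tfrac{n(n-1)}{s(s-1)},\;4n-2-2\log_2(n-1)\Big).
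\]
\end{enumerate}
\end{theo}

\begin{proof}
Suppose that the $x_k$ retrieve the key. By Lemma~\ref{lem:phi} and Theorem~\ref{th:char}, they do phase retrieval.

We first count pairs, as in \cite{conf}. For $i\neq j$ we have $[e_i+e_j]\neq[e_i-e_j]$, so some $x_k$ satisfies
\[
|(x_k)_i+(x_k)_j|\neq|(x_k)_i-(x_k)_j|.
\]
Its support contains both $i$ and $j$. Hence $Ms(s-1)\geq n(n-1)$, which rules out (a) and gives the first term in (b).

For the second term, we use Proposition~\ref{prop:linear}. If $\alpha=1$, then $M\geq4n-4$, which suffices because $\log_2(n-1)\geq1$. If $\alpha\geq2$, then $n-1\geq2^\alpha-1\geq2^{\alpha-1/2}$, and so
\[
M\geq4n-1-2\alpha\geq4n-2-2\log_2(n-1).\qedhere
\]
\end{proof}

\begin{rem}[Small dimensions]\label{rem:small}
The statement in \cite{source} has no lower limit on $n$, but it fails in the two cases that we have left out. Let $h$ be the identity filter times a uniformly random unit scalar. The distribution of $y_k$ then has support $[Qx_k]$. By Theorem~\ref{th:char}, all vectors that do phase retrieval also retrieve the key.

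For $n=s=1$, the single plaintext $x_1=1$ does so. For $n=s=2$, take
\[
e_1,\quad e_2,\quad e_1+e_2,\quad e_1+\iota e_2.
\]
The matrices $x_kx_k^*$ span the Hermitian $2\times2$ matrices, so the numbers $|\langle q,x_k\rangle|^2$ determine $qq^*$. Thus four vectors retrieve the key, although \eqref{eq:threshold} equals six. Four is the correct threshold, since Lemma~\ref{lem:L} below shows that phase retrieval requires $M\geq2n$ whenever $n\geq2$.
\end{rem}

\section{Proof of Theorem~\ref{th:char}}\label{sec:char}

\begin{proof}
Let $\Phi$ be injective, and let $|\langle q,x_k\rangle|=|\langle w,x_k\rangle|$ for all $k$. As in \cite{source}, consider the keys $e_1q^*$ and $e_1w^*$. They have the same image under $\Phi$, so $[q]=[w]$.

Conversely, let the $x_k$ do phase retrieval, and let $[Qx_k]=[Wx_k]$ for all $k$. For every $a\in\C^m$ and every $k$,
\[
|\langle Q^*a,x_k\rangle|=|a^*Qx_k|=|a^*Wx_k|=|\langle W^*a,x_k\rangle|.
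\]
Hence $[Q^*a]=[W^*a]$, and therefore
\[
Q^*aa^*Q=W^*aa^*W.
\]
The matrices $aa^*$ span the Hermitian matrices over $\R$, and thus $\C^{m\times m}$ over $\C$. We may therefore replace $aa^*$ by $e_ie_j^*$, which gives
\[
\overline{Q_{ip}}\,Q_{j\ell}=\overline{W_{ip}}\,W_{j\ell}\qquad\text{for all }i,j,p,\ell.
\]
Viewing $Q$ and $W$ as vectors in $\C^{mn}$, we get $[Q]=[W]$ from \eqref{eq:lift}.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}\label{sec:linear}

Consider the real-linear map $L:\C^{n\times n}\to\R^M$ given by
\[
L(X)=\big(\Im\tr X,\ \Re x_2^*Xx_2,\ \dots,\ \Re x_M^*Xx_M\big).
\]
For $u\neq0$, let $E_u=\{uv^*:v\in\C^n\}$. This is the space of matrices whose columns lie in the line $\C u$, and it has real dimension $2n$. Note that
\begin{equation}\label{eq:dead}
x_k^*Xx_k=0\qquad\text{if }X\in E_u\text{ and }u\perp x_k.
\end{equation}
The next lemma is a version of a polarization argument from \cite{bcmn}.

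\begin{lem}\label{lem:L}
If the $x_k$ do phase retrieval and $0\neq u\perp x_1$, then $L$ is injective on $E_u$.
\end{lem}

\begin{proof}
Let $X=uv^*$ satisfy $L(X)=0$. Using \eqref{eq:dead} for $k=1$, we get
\[
|x_k^*(u+v)|^2-|x_k^*(u-v)|^2=4\Re x_k^*Xx_k=0
\]
for all $k$. So $[u+v]=[u-v]$, which by \eqref{eq:lift} means $X+X^*=0$. The real part of $\tr X$ thus vanishes along with its imaginary part. Hence $X^*X=-X^2=-(\tr X)X=0$, and $X=0$.
\end{proof}

Besides the basic properties of characteristic classes \cite{milnor}, we need two textbook facts about the Chern character $\ch$. Cohomology has rational coefficients unless stated otherwise.

\begin{theo}\label{th:textbook}
Let $\Lambda$ be the tautological line bundle over $\CP^d$, let $\xi=c_1(\Lambda)$, and let $t=\mathrm e^\xi-1$.
\begin{enumerate}[(a)]
\item \cite[Sections 2.3 and 4.1]{hatcher} The Chern character of every complex vector bundle over $\CP^d$ has integer coordinates in the basis $1,t,\dots,t^d$ of $H^*(\CP^d)=\mathbb Q[\xi]/(\xi^{d+1})$.
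\item \cite[Chapter III and Appendix D]{lawson} Let $N$ be an oriented real vector bundle of rank $2r\geq2$ over $\CP^d$, and let $c$ be an integral class that reduces to $w_2(N)$ modulo $2$. Write the total Pontryagin class of $N$ formally as $\prod_{j=1}^r(1+z_j^2)$, and its Euler class as $\eul(N)=\prod_{j=1}^rz_j$. Then there are complex vector bundles $S^+$ and $S^-$ with
\[
\ch S^+\pm\ch S^-=\mathrm e^{c/2}\prod_{j=1}^r\big(\mathrm e^{z_j/2}\pm\mathrm e^{-z_j/2}\big).
\]
\end{enumerate}
\end{theo}

Part (a) expresses that $\Lambda$ generates the ring $K(\CP^d)$. In part (b), $S^\pm$ are the half-spinor bundles, and the formula lists the weights $\frac12(c\pm z_1\pm\dots\pm z_r)$ of the spin representation.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Put $r=n-1-\alpha\geq1$, and suppose that the claim fails. After appending zero vectors if necessary, we have
\[
M=4n-2-2\alpha=2n+2r,
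\]
and either $x_M=0$ or $\alpha\geq2$.

Let $P\cong\CP^{n-2}$ be the set of lines in a hyperplane of $\C^n$ orthogonal to $x_1$. The spaces $E_u$ form the bundle $\Lambda^{\oplus n}$ over $P$. By Lemma~\ref{lem:L}, the orthogonal complements $L(E_u)^\perp\subseteq\R^M$ form a real bundle $N$ of rank $2r$, and
\begin{equation}\label{eq:split}
\Lambda^{\oplus n}\oplus N\cong P\times\R^{2n+2r}.
\end{equation}
In particular, $N$ is orientable, and Theorem~\ref{th:textbook}(b) applies with $c=-n\xi$.

\emph{Step 1: the Euler class vanishes.} By \eqref{eq:dead}, the constant vector $e_M\in\R^M$ is a nowhere vanishing section of $N$ over the lines orthogonal to $x_M$. If $x_M=0$, these are all of $P$, so $\eul(N)=0$. If $\alpha\geq2$, they include a linear $\CP^{n-3}\subseteq P$. Restriction to it is injective on $H^{2r}$ because $r\leq n-3$, so again $\eul(N)=0$. Since $\ch S^+-\ch S^-$ is a multiple of $\eul(N)$, we get $\ch S^+=\ch S^-$.

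\emph{Step 2: the Chern character.} The class $\prod_j(\mathrm e^{z_j/2}+\mathrm e^{-z_j/2})$ is multiplicative under direct sums. Thus \eqref{eq:split} gives
\[
\big(\mathrm e^{\xi/2}+\mathrm e^{-\xi/2}\big)^n\prod_{j=1}^r\big(\mathrm e^{z_j/2}+\mathrm e^{-z_j/2}\big)=2^{n+r}.
\]
Together with Step 1, this yields
\[
\ch S^+=\frac{2^{n+r-1}\,\mathrm e^{-n\xi/2}}{(\mathrm e^{\xi/2}+\mathrm e^{-\xi/2})^n}=\frac{2^{2n-2-\alpha}}{(2+t)^n}.
\]

\emph{Step 3: one coefficient.} By the binomial series, the coefficient of $t^{n-2}$ in $\ch S^+$ is, up to sign,
\[
\frac1{2^{\alpha}}\binom{2n-3}{n-2}=\frac1{2^{\alpha+1}}\binom{2n-2}{n-1}.
\]
By Legendre's formula, the exponents of $2$ in $(n-1)!$ and $(2n-2)!$ are $n-1-\alpha$ and $2n-2-\alpha$. Its exponent in $\binom{2n-2}{n-1}$ is therefore exactly $\alpha$. So the coefficient is not an integer, which contradicts Theorem~\ref{th:textbook}(a).
\end{proof}

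\section{Discussion}

The two ingredients are independent of each other. Theorem~\ref{th:char}, the case $s=1$ and the quadratic term of Theorem~\ref{th:main} need only linear algebra. A reader who is content to quote \cite{hmw} for the linear term, as is done in \cite{source}, needs Section~\ref{sec:linear} only when $n$ is a power of two.

To our knowledge, the strict inequality in Proposition~\ref{prop:linear} has not been stated before for general $n$. For $n=4$, it is the theorem of Huang and Kim \cite{huangkim}. For $n=6$, it gives $M\geq19$. This matches the computer-certified family of nineteen vectors in \cite{kim}, where the choice between $18$ and $19$ was left open.

\section{Conclusion}

Phase retrieval of all linear combinations of the rows of a key already ties the phases of the rows together, so no generalized theory is needed to characterize the injectivity of $\Phi$. A count of pairs and a single Chern character then give the security threshold of BCS in every dimension $n\geq3$.

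\end{document}
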